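# The Price of Derandomizing Attacks against Multiple Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Perdomo and Singer showed that an optimal attack on $n$ classifiers may have to be randomized, and that Multiplicative Weights finds a mixture of $O(\delta^{-2}\ln n)$ perturbations within $\delta$ of the value of their game. We study how far this number can be reduced against linear classifiers when the adversary may exceed its noise budget. For fixed $\lambda\in(1/2,1)$, small $\delta$ and $n\ge\delta^{-7}$, we construct binary linear classifiers with game value at least $\lambda$ against which beating $\lambda-\delta$ takes $\Omega(\delta^{-2}\ln n)$ perturbations, *even of unbounded norm*.

For lower success rates, noise can replace randomness, and we find the worst-case exchange rate in the $\ell_2$ norm. Suppose the game value is at least $\lambda\ge1/n$, with $\lambda$ bounded away from $1$. Fix $t$ and $s$, and let $r=t-2s+1$. Fooling every classifier with $s$ out of $t$ perturbations costs a factor $\Theta((\lambda n)^{1/r}/\sqrt\lambda)$ in noise if $r\ge2$, costs $\Theta(n)$ if $r=1$, and can be impossible if $r\le0$. For $\lambda\le1/8$ and any noise factor $R\ge1$, the worst-case number of perturbations needed to fool each classifier at least once is $\Theta(1+\ln(e\lambda n)/\ln(1+\lambda R^2))$.

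## 1 Introduction

A learner who holds several classifiers can be hard to attack even when each one is fragile, because different classifiers may be fooled by incompatible perturbations. Perdomo and Singer [1] model this as a zero-sum game in which the adversary randomizes. They solve it with Multiplicative Weights (MWU). Each round calls a best response oracle and adds one perturbation to the attack.

Rounds are expensive: for $n$ linear classifiers with $k$ classes, the exact oracle of [1] solves $k^n$ quadratic programs. The experiments in that paper suggest that most rounds could be avoided. MWU converges much faster than its guarantee, and on MNIST a single perturbation with 20% more noise matches the full randomized attack. Linearity also gives the adversary a power that it lacks in a general game, since perturbations can be added, negated and scaled.

We therefore ask how many perturbations an attack on linear classifiers needs, and how many of them extra noise can replace.

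**Contributions.** Our lower bounds use binary classifiers, and our upper bounds hold for any number of classes.

- We show that the $O(\delta^{-2}\ln n)$ bound of [1] is optimal for every fixed target $\lambda\in(1/2,1)$, even with unlimited noise, when $\delta$ is small and $n\ge\delta^{-7}$. For fixed $\lambda<1/2$, a constant factor of extra noise removes the dependence on $\delta$ (Section 3).
- For uniform mixtures of a fixed number of perturbations, we determine the worst-case noise needed for each success rate, up to constant factors. This holds whenever the promised game value $\lambda\ge1/n$ is bounded away from $1$. The upper bound rests on a plank theorem proved with the Newtonian potential (Section 4).
- For $1/n\le\lambda\le1/8$ and every enlarged budget, we determine the worst-case size of the smallest attack with positive success rate, up to universal constants (Section 5).

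The lower bounds concern the attack itself, so they need no complexity assumption. They bound the number of oracle calls of any algorithm that, like MWU, returns a mixture of the oracle's answers. The upper bounds are existence statements. Throughout, the dimension is unrestricted and there are no box constraints.

**Related Work.** The MWU guarantee is due to Freund and Schapire [2]. The closest lower bound is that of Klein and Young [3], who show that it is tight for random matrix games when $n$ is a large enough power of $1/\delta$. Their player may use only the columns of the matrix, while ours may use all of $\mathbb R^d$. For classifier ensembles, Gross et al. [4] give an upper bound on the support of an optimal attack and prove NP-hardness. Dbouk and Shanbhag [5] and Gnecco Heredia et al. [6] study a single perturbation against a fixed mixture. We know of no earlier tight trade-off between the support of an attack and its norm.

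Our plank theorem is related to those of Bang [7] and Ball [8]. The method of applying subharmonicity at an extremal point comes from Ball, Ortega-Moreno [9], and Glazyrin, Karasev and Polyanskii [10]. Section 4 compares the result with Gaussian rank reduction [11, 12]. We also use Gale's lemma [13], Kleitman's Littlewood–Offord theorem [14], the partial coloring method of Beck and Spencer [15, 16], and $\varepsilon$-nets [17].

## 2 Attacks on Linear Classifiers Pierce Halfspaces

Fix a labeled point $(x,y)$ and a set $\mathcal C$ of at most $n$ linear classifiers. Classifier $c_i$ has scores $c_{i,j}(x)=\langle a_{i,j},x\rangle+b_{i,j}$. We assume that $y$ has the strictly largest score at $x$, and that ties at a perturbed point go to the adversary. Define
$$W_i=\left\{\frac{a_{i,j}-a_{i,y}}{c_{i,y}(x)-c_{i,j}(x)}:\ j\ne y\right\}.$$
Then
$$v\text{ fools }c_i\iff \langle w,v\rangle\ge1\text{ for some }w\in W_i .$$
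A binary classifier is described by one vector $w$, and every vector arises in this way.

**Attacks and their value.** An *attack* is a finitely supported distribution $\mathbf q$ on $\mathbb R^d$. Its *size* is the size of its support. It is *$R$-bounded* if its support lies in the Euclidean ball of radius $R$. Its *value* is the objective of [1],
$$\operatorname{val}(\mathbf q)=\min_i\Pr_{v\sim\mathbf q}[v\text{ fools }c_i].$$
We scale the original budget to $1$, so $R$ is the factor of extra noise. The *game value* of $\mathcal C$ is the largest value of a $1$-bounded attack. If it is positive, then each classifier can be fooled within the unit ball. In that case each $W_i$ contains a vector of norm at least $1$, and the game value is at least $1/n$.

**Orthogonal copies.** Given a set with game value at least $\lambda$, we can place $L$ copies of it on disjoint blocks of coordinates. The new set has game value at least $\lambda/L$, since the adversary can attack a random block. Each classifier sees only the component of a perturbation in its own block.

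## 3 Above One Half, Extra Noise Does Not Save Rounds

**Theorem 1.** *For every $\lambda\in(1/2,1)$ there is $c>0$ such that the following holds for all $0<\delta<c$ and $n\ge\delta^{-7}$. There is a set of at most $n$ binary linear classifiers in dimension $\lceil\delta^{-2}\ln n\rceil$, with game value at least $\lambda$, on which every attack of size at most $c\,\delta^{-2}\ln n$ has value at most $\lambda-\delta$. The perturbations in the attack may have arbitrary norm.*

**Why a hard matrix game is not enough.** One could take the rows of a hard $0/1$ matrix as the vectors $w$, so that the basis vectors play the role of its columns. But then the all-ones perturbation fools every classifier. We need a construction in which combining coordinates is useless.

We represent a sign vector $\sigma\in\{\pm1\}^D$ by several classifiers, one for each scale $a$:
$$w(\sigma,a)=(\sigma_1 4^{a},\sigma_2 4^{2a},\dots,\sigma_D4^{Da}).$$
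At most scales, a given perturbation acts like a signed basis vector. This is the classical dominant-term argument for polynomials.

**Lemma 1.** *Let $v_1,\dots,v_t\in\mathbb R^D$. There are a scale $a\in\{1,\dots,2Dt\}$, indices $\ell_j\in[D]$ and signs $\zeta_j\in\{\pm1\}$ such that, for all $\sigma$ and $j$, the vector $v_j$ fools $w(\sigma,a)$ only if $\sigma_{\ell_j}=\zeta_j$.*

*Proof.* The zero vector fools nothing, so consider $v\ne0$. For an integer $a$, let $\ell(a)$ be the smallest index maximizing $|v[\ell]|4^{a\ell}$. This index is nondecreasing in $a$. Hence $\ell(a-1)\ne\ell(a+1)$ for at most $2(D-1)$ values of $a$.

For any other $a$, write $\ell^*=\ell(a-1)=\ell(a+1)$. Use maximality at $a+1$ when $\ell>\ell^*$, and at $a-1$ when $\ell<\ell^*$. This gives
$$|v[\ell]|4^{a\ell}\le4^{-|\ell-\ell^*|}\,|v[\ell^*]|4^{a\ell^*}.$$
The terms with $\ell\neq\ell^*$ therefore sum to at most $2/3$ of the term $\ell^*$. So $\langle w(\sigma,a),v\rangle$ has the sign of $\sigma_{\ell^*}v[\ell^*]$ for every $\sigma$. Together, the $t$ vectors exclude fewer than $2Dt$ scales. ∎

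The adversary can still negate a coordinate in order to cancel fluctuations. When $\lambda>1/2$, this loses more in the mean than it gains. Appendix A completes the proof.

**One half is the threshold.** Theorem 1 fails for every $\lambda<1/2$.

**Proposition 1.** *For every $\lambda\in(0,1/2)$ there is $R=R(\lambda)$ such that every set of $n\ge2$ linear classifiers with game value at least $\lambda$ admits an $R$-bounded attack of size $O_\lambda(\ln n)$ and value at least $\lambda$.*

## 4 The Noise Needed by a Fixed Number of Perturbations

After $t$ rounds, MWU returns the uniform distribution on a list $v_1,\dots,v_t$. This attack has value at least $s/t$ when every classifier is fooled by at least $s$ entries. Let $R^*(n,\lambda;t,s)$ be the infimum of those $R$ for which such a list, with norms at most $R$, exists against every set of at most $n$ linear classifiers with game value at least $\lambda$.

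**Theorem 2.** *Fix integers $1\le s\le t$ and $\lambda_0\in[1/2,1)$, and put $r=t-2s+1$. For $1/n\le\lambda\le\lambda_0$,*
$$R^*(n,\lambda;t,s)=\begin{cases}\Theta\big((\lambda n)^{1/r}/\sqrt\lambda\big)&\text{if }r\ge2,\\ \Theta(n)&\text{if }r=1,\\ \infty&\text{if }r\le0\text{ and }n\ge n_0.\end{cases}$$
*The implied constants and $n_0$ depend only on $t$ and $\lambda_0$. The lower bounds hold for binary classifiers.*

For example, suppose a randomized attack fools each classifier 99% of the time. To fool each one just once, two perturbations need $\Theta(n)$ times more noise in the worst case. Three need $\Theta(\sqrt n)$, and four need $\Theta(n^{1/3})$.

**Where the exponent comes from.** Let $w$ be orthogonal to $r$ of the perturbations. Only $2s-1$ others remain, so one of $w$ and $-w$ is fooled fewer than $s$ times. Orthogonality is needed only to precision about $1/R$, so about $R^r$ classifiers should suffice. However, a set containing both $w$ and $-w$ has game value at most $1/2$. The next lemma avoids this loss by reflecting about a point that depends on the attack.

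**Lemma 2.** *Let $r_+=\max(r,0)$. There is $A=A(t,\lambda_0)$ such that, for every $R\ge1$, some set of at most $AR^{r_+}$ binary linear classifiers has game value at least $\lambda_0$ and the following property. For any $v_1,\dots,v_t$ of norm at most $R$, some classifier is fooled by fewer than $s$ of them. If $r\le0$, the set does not depend on $R$.*

**A plank theorem gives the matching attack.** We map the problem to $\mathbb R^r$ so that every classifier keeps a long vector, and then apply Gale's lemma.

**Lemma 3.** *Let $\mathcal C$ consist of at most $n$ linear classifiers and have game value at least $\lambda>0$. For every integer $r\ge1$ there is $V\in\mathbb R^{r\times d}$ with $\max_{w\in W_i}\|Vw\|\ge1$ for all $i$, and*
$$\|V\|_F\le\begin{cases}2n&r=1,\\ \sqrt{2n}&r=2,\\ \sqrt2\,r\,(\lambda n)^{1/r}/\sqrt\lambda&r\ge3.\end{cases}$$

The cases $r=1$ and $r=2$ also follow, with better constants, from [7] and [8]. For binary classifiers and fixed $r$, Gaussian rank reduction [11, 12] gives $O(n^{1/r}/\sqrt\lambda)$. For $r\ge3$, the lemma improves this by the factor $\lambda^{1/r}$ needed to match the lower bound, and it has no dependence on the number of classes. The proofs are in Appendices B and C.

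## 5 Exchanging Noise for Randomness at Every Budget

The constants in Theorem 2 depend on $t$. Our last result fixes the budget and estimates the size, with universal constants.

**Theorem 3.** *Let $1/n\le\lambda\le1/8$ and $R\ge1$, and put*
$$T=1+\frac{\ln(e\lambda n)}{\ln(1+\lambda R^2)}.$$

*(a) Every set of at most $n$ linear classifiers with game value at least $\lambda$ admits an $R$-bounded attack of size $O(T)$ and value $\Omega(\min\{1,\lambda R^2\})$.*

*(b) For some such set of binary classifiers, every $R$-bounded attack of positive value has size $\Omega(T)$.*

The value in (a) is optimal up to a constant factor, even among attacks of unrestricted size. Indeed, $\lfloor1/\lambda\rfloor$ orthonormal classifiers have game value at least $\lambda$, and a perturbation of norm $R$ fools at most $R^2$ of them.

**Extra noise has diminishing returns.** While $R\le1/\sqrt\lambda$, the required size falls like $1/R^2$. For much larger budgets it falls only logarithmically, until it reaches a constant. Both regimes come from one estimate on signed sums of samples from the optimal attack.

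**Lemma 4.** *If $\mathcal C$ has game value at least $\lambda$ and $R\ge1$, there is a random vector $z$ with $\|z\|\le R$ such that, for every $i$,*
$$\Pr[\text{neither }z\text{ nor }-z\text{ fools }c_i]\le(1+\lambda R^2)^{-1/64}.$$

**What remains open.** We have not determined the dependence on $\delta$ at $\lambda=1/2$ under a bounded budget, or the correct form of Theorem 1 for $n<\delta^{-7}$.

---

# Supplementary Material

**Guide to the Appendix**

- Appendix A proves Theorem 1.
- Appendix B proves Lemma 2 and the lower bounds of Theorem 2.
- Appendix C proves Lemma 3 and the upper bounds of Theorem 2.
- Appendix D proves Lemma 4, Proposition 1 and Theorem 3(a).
- Appendix E proves Theorem 3(b).

## A The Lower Bound with Unlimited Noise

Throughout, $\delta$ is small in terms of $\lambda$, so $n\ge\delta^{-7}$ is large. Put $D=\lceil\delta^{-2}\ln n\rceil$ and $p=\lambda+\delta\le(1+\lambda)/2$. Let $\sigma\in\{\pm1\}^D$ have independent entries, each equal to $1$ with probability $p$. Put $\xi_\ell=\mathbf 1[\sigma_\ell=1]-p$.

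**Sparse linear forms have large deviations.** There is $\kappa=\kappa(\lambda)\in(0,1/2]$ such that
$$\Pr[\langle\gamma,\xi\rangle\le-\kappa\|\gamma\|_2]\ge\kappa\qquad\text{for all }\gamma\in\mathbb R^D.\tag{1}$$
To see this, take $\|\gamma\|_2=1$ and $S=\langle\gamma,\xi\rangle$. Then $\mathbb ES=0$, $\mathbb ES^2=p(1-p)\ge(1-\lambda)/4$ and $\mathbb ES^4\le3$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/\sqrt3$. The negative part of $S$ has mean $\mathbb E|S|/2$ and second moment at most $1$. The Paley–Zygmund inequality now gives (1).

Set
$$g=\left\lfloor\frac{\kappa^2}{4\delta^2}\right\rfloor,\qquad m=\left\lfloor\frac{\ln n}{20\ln(1/\kappa)}\right\rfloor,\qquad t=mg,\qquad u=\frac{\kappa}{\sqrt g}.$$
Then $t=\Theta_\lambda(\delta^{-2}\ln n)$ and $2\delta\le u\le3\delta$.

Suppose $\gamma$ has at most $t$ nonzero entries. Split its support into $m$ groups of size at most $g$. Each group $G$ has $\|\gamma_G\|_2\ge\|\gamma_G\|_1/\sqrt g$. Applying (1) to the groups, which are independent, shows that
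$$\langle\gamma,\xi\rangle\le-u\|\gamma\|_1\tag{2}$$
with probability at least $\kappa^m\ge n^{-1/20}$.

**The classifiers.** Call $\sigma$ *typical* if at least $\lambda D$ of its entries equal $1$. By Hoeffding's inequality, this fails with probability at most $e^{-2\delta^2D}\le n^{-2}$. Conditioned on $\sigma$ being typical, (2) therefore has probability at least $\rho=n^{-1/20}/2$.

The $\varepsilon$-net theorem [17] says that the support of any finitely supported probability measure on $\mathbb R^D$ has a subset of size $O((D/\rho)\ln(1/\rho))$ meeting every halfspace of measure at least $\rho$. Condition (2) is an affine inequality in $\sigma$. So there is a set $\Sigma$ of $O(Dn^{1/20}\ln n)$ typical vectors such that, for every $\gamma$ with at most $t$ nonzero entries, some $\sigma\in\Sigma$ satisfies (2).

Take the classifiers $w(\sigma,a)$ with $\sigma\in\Sigma$ and $1\le a\le2Dt$. Their number is
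$$O_\lambda(\delta^{-6}n^{1/20}\ln^4n)=O_\lambda(n^{6/7+1/20}\ln^4n),$$
which is at most $n$. The basis vector $e_\ell$ fools $w(\sigma,a)$ whenever $\sigma_\ell=1$. Thus the uniform attack on the basis vectors has value at least $\lambda$.

**Small attacks fail.** Let $\mathbf q$ have size at most $t$, and apply Lemma 1 to its support to obtain a scale $a$. Let $\alpha_\ell$ be the total probability of the perturbations with index $\ell$ and sign $+1$. Define $\beta_\ell$ in the same way for sign $-1$. Put $B=\sum_\ell\beta_\ell$ and $\gamma=\alpha-\beta$.

The vector $\gamma$ has at most $t$ nonzero entries, and $\|\gamma\|_1\ge\sum_\ell\gamma_\ell=1-2B$. Choose $\sigma\in\Sigma$ satisfying (2). The probability that $\mathbf q$ fools $w(\sigma,a)$ is at most
$$\begin{aligned}\sum_\ell\alpha_\ell(p+\xi_\ell)+\sum_\ell\beta_\ell(1-p-\xi_\ell)&=p-(2p-1)B+\langle\gamma,\xi\rangle\\&\le p-u-(2p-1-2u)B.\end{aligned}$$
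Since $\lambda>1/2$ and $\delta$ is small, $2p-1-2u\ge0$. Hence $\operatorname{val}(\mathbf q)\le p-u\le\lambda-\delta$. ∎

## B Lower Bounds for a Fixed Number of Perturbations

We use two standard facts.

**Free coordinates.** A subspace $H\subseteq\mathbb R^D$ of codimension $h$ can be parametrized by a set $F$ of $D-h$ coordinates so that each other coordinate is a linear combination of these, with coefficients in $[-1,1]$. To see this, write $H$ as the kernel of an $h\times D$ matrix, choose the $h\times h$ minor of largest absolute value, and use Cramer's rule.

**Inradius.** A convex body contains a ball of radius at least its volume divided by its surface area. Surface area is monotone under inclusion of convex bodies. So a convex body occupying a fraction $\theta$ of $[-1,1]^f$ contains a ball of radius $\theta/f$.

### B.1 Proof of Lemma 2

Put $D=\lceil t/(1-\lambda_0)\rceil$, $M=D(D+3)+1$ and $\eta=2^{-t}D^{-2}$. The classifiers are all vectors $w\in[-M,M]^D$ such that:

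1. at least $D-t$ coordinates are at least $1$;
2. all but at most $r_+$ coordinates lie in $\eta\mathbb Z$, and the remaining ones lie in $(tR)^{-1}\mathbb Z$.

There are at most $AR^{r_+}$ such vectors for a suitable $A$. If $r_+=0$, the set does not depend on $R$. The uniform attack on the basis vectors has value at least $1-t/D\ge\lambda_0$.

Now fix $v_1,\dots,v_t$ of norm at most $R$. In the subspace orthogonal to all of them, let $w_0$ be the vector whose free coordinates all equal $D+2$. It has at least $D-t$ such coordinates, and $\|w_0\|_\infty\le D(D+2)$.

Let $H$ be the subspace orthogonal to $v_1,\dots,v_{r_+}$. Identify $H$ with $\mathbb R^F$ through its free coordinates, where $|F|\ge D-r_+$. For each $S\subseteq[t]$ with $|S|\le s-1$, define the convex cone
$$P_S=\{u\in H:\ \langle u,v_j\rangle\le0\text{ for all }j\notin S\}.$$
A vector $u\in H$ has nonzero inner product with at most $t-r_+\le2s-1$ of the $v_j$. So $u$ or $-u$ belongs to some $P_S$. It follows that one cone $P_S$ occupies at least a $2^{-t-1}$ fraction of $[-1,1]^F$.

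This part of the cone contains a ball of radius $2^{-t-1}/D\ge\eta\sqrt{|F|}/2$. It therefore meets every translate of $\eta\mathbb Z^F$. Choose $u$ in it so that all coordinates of $w_0+u$ in $F$ lie in $\eta\mathbb Z$. Then $\|u\|_\infty\le D$, and $\langle w_0+u,v_j\rangle\le0$ for $j\notin S$.

Obtain $w$ from $w_0+u$ by rounding each coordinate outside $F$ to the nearest multiple of $1/(tR)$. Then $w\in[-M,M]^D$ satisfies both conditions above. Rounding changes each inner product with a $v_j$ by at most $r_+R/(2tR)\le1/2$. Thus only the $v_j$ with $j\in S$ can fool $w$. ∎

### B.2 The Lower Bounds of Theorem 2

For $r\le0$, Lemma 2 gives $R^*=\infty$ once $n\ge A$.

For $r=1$, it gives $R^*\ge n/A$ when $n\ge A$. When $n<A$, a single classifier with $\|w\|=1$ gives $R^*\ge1\ge n/A$.

For $r\ge2$, put $L=\lfloor\lambda_0/\lambda\rfloor$, so that $1/(4\lambda)\le L\le1/\lambda\le n$. Let $R_0=(n/(AL))^{1/r}$. If $R_0\ge1$, take $L$ orthogonal copies of the set from Lemma 2 with budget $R_0$. Otherwise take $L$ orthonormal classifiers. In both cases there are at most $n$ classifiers, and the game value is at least $\lambda$.

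Suppose $v_1,\dots,v_t$ have norm at most $R$ and fool every classifier at least $s$ times. In each block, some $v_j$ has a component of norm at least $R_0$. Hence
$$tR^2\ge\sum_j\|v_j\|^2\ge LR_0^2\ge\frac{(\lambda n/A)^{2/r}}{4\lambda}.\qquad∎$$

## C Attacks from the Newtonian Potential

### C.1 Proof of Lemma 3

For $r\ge3$, let $U_i=\{w\in W_i:\|w\|\ge1\}$, which is nonempty. For $r\le2$, choose one such $w$ and let $U_i=\{w/\|w\|\}$. It suffices to obtain $\max_{w\in U_i}\|Vw\|\ge1$ for all $i$.

Define $\varphi(z)=f(\|z\|)$ on $\mathbb R^r$, where
$$f'(a)=-\min\{a,a^{1-r}\}.$$
Up to normalization, this is the Newtonian potential of the unit ball. It is $C^1$ and $1$-Lipschitz, and inside the unit ball it equals $f(0)-\|z\|^2/2$. Its distributional Laplacian is $-r$ times the indicator of the ball. Thus $\varphi$ is superharmonic: its mean over any sphere is at most its value at the center. For $r=1$ this is concavity.

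Let $V$ minimize the continuous, coercive function
$$\mathcal E(Z)=\tfrac12\|Z\|_F^2+2\sum_i\min_{w\in U_i}\varphi(Zw)$$
over $Z\in\mathbb R^{r\times d}$. Let $w_i$ attain the $i$th minimum at $V$. Then $V$ also minimizes
$$\mathcal G(Z)=\tfrac12\|Z\|_F^2+2\sum_i\varphi(Zw_i),$$
because $\mathcal G\ge\mathcal E$ with equality at $V$.

**Every $Vw_i$ is long.** Suppose $\|Vw_i\|<1$ for some $i$. Put $e=w_i/\|w_i\|$, and let $z$ be uniform on the sphere of radius $h$ about the origin of $\mathbb R^r$. Take $h>0$ so small that $\|Vw_i\|+h\|w_i\|<1$. Replace $V$ by $V+ze^{\top}$ and take expectations:

- The quadratic term grows by $h^2/2$.
- The term $2\varphi(Vw_i)$ falls by $h^2\|w_i\|^2\ge h^2$.
- No other term grows, by superharmonicity.

This contradicts minimality. So $\|Vw_i\|\ge1$ for all $i$.

**The norm of $V$ for $r\le2$.** The derivative of $a\mapsto\mathcal G(aV)$ vanishes at $a=1$, so
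$$\|V\|_F^2=2\sum_i\|Vw_i\|^{2-r}.$$
For $r=2$ the right side is at most $2n$. For $r=1$ it is at most $2n\|V\|_F$, since the $w_i$ are unit vectors.

**The norm of $V$ for $r\ge3$.** Choose the additive constant so that $f(\infty)=0$. Then $0\le\varphi(z)\le\|z\|^{2-r}$. We compare $V$ with a random matrix. Put
$$K=(\lambda n)^{1/r},\qquad\theta=(1-\lambda/2)^{1/(r-2)},\qquad Z=K\sum_{\ell\ge0}\theta^\ell g_\ell v_\ell^{\top}.$$
Here $g_\ell\sim N(0,I_r)$, the $v_\ell$ are drawn from an optimal $1$-bounded attack, and all are independent. The series converges almost surely. Since $1-\theta^2\ge1-\theta\ge\lambda/(2(r-2))$,
$$\tfrac12\mathbb E\|Z\|_F^2\le r(r-2)K^2/\lambda.$$

Fix $i$, and let $J$ be the first index for which $v_J$ fools $c_i$. Some $w\in W_i$ has $\langle w,v_J\rangle\ge1$, and this $w$ lies in $U_i$ because $\|v_J\|\le1$. Conditioned on all the $v_\ell$, the vector $Zw$ has law $N(0,\tau^2I_r)$ with $\tau\ge K\theta^J$. Also,
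$$\mathbb E\|g_0\|^{2-r}=\frac{2^{1-r/2}}{\Gamma(r/2)}\le1.$$
The index $J$ is geometric with success probability at least $\lambda$. Therefore
$$\mathbb E\min_{w\in U_i}\varphi(Zw)\le K^{2-r}\,\mathbb E(1-\lambda/2)^{-J}\le K^{2-r}\sum_{\ell\ge0}\lambda\Big(\frac{1-\lambda}{1-\lambda/2}\Big)^{\ell}\le2K^{2-r}.$$
Since $nK^{2-r}=K^2/\lambda$, we conclude that
$$\tfrac12\|V\|_F^2\le\mathcal E(V)\le\mathbb E\,\mathcal E(Z)\le(r^2-2r+4)K^2/\lambda\le r^2K^2/\lambda.\qquad∎$$

### C.2 The Upper Bounds of Theorem 2

Let $r\ge1$. Gale's lemma [13] provides $t=2s+r-1$ unit vectors $u_1,\dots,u_t\in\mathbb R^r$, with repetition allowed, such that every open halfspace whose boundary contains the origin contains at least $s$ of them.

The $s$th largest of the numbers $\langle u_j,z\rangle$ is continuous and positive on the unit sphere. So it is at least $\gamma\|z\|$ for some $\gamma=\gamma(t,s)>0$.

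Take $V$ from Lemma 3 and put $v_j=V^{\top}u_j/\gamma$. Then $\|v_j\|\le\|V\|_F/\gamma$. Each classifier has a vector $w\in W_i$ with $\|Vw\|\ge1$. For this vector, $\langle w,v_j\rangle=\langle Vw,u_j\rangle/\gamma\ge1$ for at least $s$ indices $j$. ∎

## D Attacks from Signed Sums

Write $b=\lambda R^2$, and let $\mathbf q$ be an optimal $1$-bounded attack.

### D.1 Proof of Lemma 4

If $R<2$, take $z\sim\mathbf q$. The failure probability is at most $1-\lambda\le e^{-b/4}\le(1+b)^{-1/4}$.

If $R\ge2$, put $m=\lfloor R^2/4\rfloor\ge R^2/8$ and draw $v_1,\dots,v_m$ independently from $\mathbf q$. Given these vectors, let $z=\sum_\ell\pm v_\ell$ with uniform signs, conditioned on $\|z\|\le R$. By Markov's inequality, the conditioning event has probability at least $3/4$.

Fix $i$ and consider the seminorm $|z|_i=\max_{w\in W_i}|\langle w,z\rangle|$. Failure means $|z|_i<1$. Let $N$ be the number of samples that fool $c_i$. Each of them has $|v_\ell|_i\ge1$.

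Kleitman's theorem [14] says that, for $N$ vectors of norm at least $1$ in a normed space, any open ball of radius $1$ contains at most $\binom N{\lfloor N/2\rfloor}$ of their $2^N$ signed sums. Apply it in the quotient by the kernel of $|\cdot|_i$, with the other signs fixed. Given the samples, the failure probability is then at most
$$\min\Big\{1,\ \tfrac43\,2^{-N}\tbinom N{\lfloor N/2\rfloor}\Big\}\le(1+N)^{-1/4}.$$
This inequality is checked directly for $N\le2$. For $N\ge3$ it follows from $2^{-N}\binom N{\lfloor N/2\rfloor}\le(1+N)^{-1/2}$.

The variable $N$ is binomial with success probability at least $\lambda$, so
$$\mathbb E\frac1{1+N}\le\int_0^1(1-\lambda u)^m\,du\le\int_0^1\frac{du}{(1+\lambda mu/2)^2}=\frac1{1+\lambda m/2}.$$
By Jensen's inequality, the failure probability is at most $(1+b/16)^{-1/4}\le(1+b)^{-1/64}$. ∎

### D.2 Proof of Proposition 1

Choose $R$ so that the bound in Lemma 4 is at most $1/2-\lambda$. Draw $\tau$ independent pairs $\{z,-z\}$, and say that a pair *hits* a classifier if one of its members fools it. Each pair hits each classifier with probability at least $1/2+\lambda$.

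By Hoeffding's inequality, a given classifier is hit fewer than $2\lambda\tau$ times with probability at most $e^{-2\tau(1/2-\lambda)^2}$. This is below $1/n$ for some $\tau=O_\lambda(\ln n)$. For some outcome, the uniform attack on the $2\tau$ vectors therefore has value at least $\lambda$. ∎

### D.3 Proof of Theorem 3(a)

**Sampling.** Put
$$a=\frac{\ln(1+b)}{64},\qquad\mu=e^{-a},\qquad\tau=\left\lceil\frac{4\ln(e\lambda n)}a\right\rceil,\qquad h=\frac{\tau a}{4\ln2+2a}.$$
Draw $\tau$ independent pairs from Lemma 4, and let $N_i$ be the number that hit $c_i$. For $\omega=\sqrt\mu/2$ we have $\mu+(1-\mu)\omega\le\sqrt\mu$. Hence
$$\Pr[N_i\le h]\le\omega^{-h}\,\mathbb E\,\omega^{N_i}\le\omega^{-h}\mu^{\tau/2}=e^{-\tau a/4}\le\frac1{\lambda n}.$$
Fix an outcome in which at most $1/\lambda$ classifiers have $N_i\le h$, and call these *exceptional*. The uniform attack $\mathbf q_1$ on the $2\tau$ vectors fools every other classifier with probability at least $h/(2\tau)=\Omega(\min\{1,b\})$. If no classifier is exceptional, use $\mathbf q_1$.

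**Repair.** If $R\ge2$, divide the exceptional classifiers into at most $1+8/b$ groups of size at most $m=\lfloor R^2/4\rfloor$. For each group, Lemma 3 with $r=2$ gives a matrix with $\|V\|_F\le\sqrt{2m}$. The four vectors $\pm\sqrt2\,V^{\top}e_1$ and $\pm\sqrt2\,V^{\top}e_2$ have norm at most $R$. If $\|Vw\|\ge1$, then some coordinate of $Vw$ has absolute value at least $1/\sqrt2$. So each classifier in the group is fooled by one of the four.

If $R<2$, use one $1$-bounded perturbation for each exceptional classifier. There are at most $1/\lambda\le4/b$ of them.

In either case, let $\mathbf q_2$ be uniform on these $O(1+1/b)$ vectors. The attack $(\mathbf q_1+\mathbf q_2)/2$ has value $\Omega(\min\{1,b\})$. Its size is at most $2\tau+O(1+1/b)$. This is $O(T)$, since $\ln(1+b)\le b$ and $\ln(e\lambda n)\ge1$. ∎

## E The Lower Bound at Every Budget

Put $L=\lfloor1/(8\lambda)\rfloor\ge1/(16\lambda)$ and $D=\lfloor\log_3(8\lambda n)\rfloor\ge1$. Consider all $w\in\{0,\pm1\}^D$ with at least $D/4$ nonzero entries. The uniform attack on the vectors $\pm e_\ell$ fools each with probability at least $1/8$. Take $L$ orthogonal copies of this set. They contain at most $L3^D\le n$ classifiers and have game value at least $\lambda$.

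Suppose an $R$-bounded attack of size $t$ has positive value. In some block, the components $v_1,\dots,v_t$ of its perturbations satisfy $\sum_j\|v_j\|^2\le tR^2/L$. We apply the entropy form of the partial coloring method [15, 16] in this block.

**An entropy estimate.** Let $X$ be uniform on $\{\pm\frac12\}^D$. For $v\in\mathbb R^D$, put $Y_v=\lfloor\langle X,v\rangle+\frac12\rfloor$. We claim that its entropy, in natural units, satisfies
$$H(Y_v)\le40\ln(1+\|v\|^2).\tag{3}$$
Write $\nu=\|v\|$. The case $\nu=0$ is trivial.

Suppose $\nu\ge1$. Since $|Y_v|\le2|\langle X,v\rangle|$, we have $\mathbb EY_v^2\le\nu^2$. Add independent uniform noise on $[-\frac12,\frac12]$ and compare with a Gaussian. This gives
$$H(Y_v)\le\tfrac12\ln\big(2\pi e(\nu^2+\tfrac1{12})\big)\le3\ln(1+\nu^2).$$

Suppose $0<\nu<1$, and let $p_j=\Pr[Y_v=j]$. Hoeffding's inequality gives $p_j\le e^{-j^2/(2\nu^2)}$ for $j\ne0$. Using $-p\ln p\le\sqrt p$ and $-p_0\ln p_0\le1-p_0$, we get
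$$H(Y_v)\le2\sum_{j\ne0}\sqrt{p_j}\le2\sum_{j\ne0}\frac{4\nu^2}{j^2}\le27\nu^2\le40\ln(1+\nu^2).$$
This proves (3).

**A collision gives a classifier that is never fooled.** Let $Y(X)=(Y_{v_1},\dots,Y_{v_t})$, and let $X'$ be an independent copy of $X$. Jensen's inequality gives $\Pr[Y(X)=Y(X')]\ge e^{-H(Y)}$. By Hoeffding's inequality, $X$ and $X'$ differ in fewer than $D/4$ places with probability at most $e^{-D/8}$.

If $H(Y)<D/8$, some pair with $Y(X)=Y(X')$ therefore differs in at least $D/4$ places. Then $w=X-X'$ is one of our classifiers, and $|\langle w,v_j\rangle|<1$ for all $j$. This contradicts the positive value of the attack.

So $H(Y)\ge D/8$. By subadditivity of entropy, (3) and concavity of the logarithm,
$$\frac D8\le40\sum_j\ln(1+\|v_j\|^2)\le40\,t\ln\Big(1+\frac{R^2}L\Big)\le640\,t\ln(1+\lambda R^2).$$
Since $D=\Omega(\ln(e\lambda n))$ and $t\ge1$, we conclude that $t=\Omega(T)$. ∎
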